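# The Price of Partial Observability in Safe Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized treatment policy may use many covariates, while each randomized trial records only a few. Joshi, Zhang and Bareinboim proposed combining such trials with confounded observational data and maximizing the worst-case value. This protects against harm, but leaves open whether any gain can be certified, and from how much data. We answer both questions when the dependence among the covariates comes from a hidden factor of bounded dimension. The treatment and outcome mechanisms are arbitrary. Suppose each trial records a random fraction $p$ of the covariates, and the benchmark is the best policy that works from a random fraction $q>p$. Let $R=\frac{q(1-p)}{p(1-q)}$ be the odds ratio. We prove that $\varepsilon^{-2R-o(1)}$ trials bring the maximin value within $\varepsilon$ of the benchmark, however many covariates there are. For a finite policy class, the worst-case number of trial patients needed is $\varepsilon^{-2R+o(1)}$. An algorithm that is safe in every causal model attains this exponent, and no adaptive design improves it.

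## 1 Introduction

Choosing treatments from individual characteristics is a central task in medicine, economics and artificial intelligence. The available data are usually of two kinds. Observational records contain many covariates, but treatment may have been chosen using unrecorded information. Randomized trials are free of this confounding, but each measures only some of the covariates. In general, their combination does not identify the value of a policy that uses the covariates jointly [13, 17].

Joshi, Zhang and Bareinboim [13] therefore asked for a *safe* policy, one that does at least as well as current practice in every causal model compatible with the data. For an observational study and two trials, they bounded each interventional probability in closed form and optimized a policy against these bounds. They left statistical estimation aside.

Safety alone can be had by never changing current practice. What matters is whether incomplete trials can certify the gains that nearly complete trials would reveal, and there are reasons to doubt it. With $k$ binary covariates, a trial that records a tenth of them imposes only $2^{k/10}$ equations on $2^k$ unknowns per arm. Li, Litvin and Manski [18] found almost vacuous bounds on conditional outcomes already for $k=3$. Reweighting sparse records to look like nearly complete ones has variance exponential in $k$.

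This paper shows that the cost need not depend on $k$, and determines its exact exponent. Our contributions are as follows. (1) We prove a dimension-free inequality that bounds what any outcome mechanism can reveal at recording rate $q$ by what it reveals at rate $p$ (Thm. 1). (2) We deduce that the maximin program of [13] is nearly optimal once there are polynomially many trials (Thm. 2). (3) We give a safe finite-sample algorithm and a lower bound with the same exponent (Thms. 3 and 4). Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

Capital letters denote random variables, $\Omega_X$ is the domain of $X$, and $[k]=\{1,\dots,k\}$. In a structural causal model (SCM), each observed variable is a function of its observed parents and of exogenous variables $\mathbf U$. The potential outcome under $\mathrm{do}(x)$ is $Y_x$, and $P_x$ is the corresponding interventional distribution.

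We write $S\sim\rho$ for a random subset of $[k]$ that contains each index independently with probability $\rho$, independently of the SCM. We set $z(\rho)=(1-\rho)/\rho$.

For nonnegative vectors, $h(a,b)=\|\sqrt a-\sqrt b\|_2$ is the Hellinger distance. For product laws $\lambda=\otimes_i\lambda_i$ and $\lambda'=\otimes_i\lambda'_i$, put
$$D(\lambda,\lambda')^2=\sum_i h(\lambda_i,\lambda_i')^2 .$$

Throughout, $0<p<q<1$ and $\gamma>0$ are fixed, and $R=z(p)/z(q)$. The letter $A$ denotes constants that depend only on $p,q,\gamma$ and the dimension $d$ of Def. 2. Constants $A_d$ depend only on $d$.

## 3 Safe Policy Learning from Incomplete Experiments

We use the contextual bandit model of [13], with $k$ covariates $\mathbf C=(C_1,\dots,C_k)$, an action $X\leftarrow f_X(\mathbf C,\mathbf U)$, and a reward $Y\leftarrow f_Y(X,\mathbf C,\mathbf U)$ in $[0,1]$. The observed domains are finite and of arbitrary size, and $K=|\Omega_X|$. The exogenous variables may confound everything. A policy $\pi(x\mid\mathbf c)$ has value
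$$V(\pi)=\sum_x\mathbb E[\pi(x\mid \mathbf C)\,Y_x].$$
There are two data sources.

1. **Observational data** give $P(X,Y,\mathbf C)$, and hence the covariate law $\mu=P(\mathbf C)$ and the baseline value $\mathbb E[Y]$.
2. **Experimental data** come from trials $j=1,\dots,M$. Trial $j$ records the covariates in $S_j$ and gives $P_x(Y,\mathbf C_{S_j})$ for all $x$. The sets $S_j\sim p$ are independent.

Let $\mathbb M$ be the set of all SCMs compatible with these distributions. The maximin value is
$$V_{\rm safe}=\max_\pi\min_{\mathcal M\in\mathbb M}V(\pi;\mathcal M).\tag{1}$$
An improvement is certified when $V_{\rm safe}>\mathbb E[Y]$.

An effect that depends on the parity of $k$ independent fair bits is invisible to every incomplete trial. A benchmark that applies to all outcome mechanisms must therefore tolerate a few missing covariates.

**Definition 1 (Stable Policy).** A policy is *$q$-stable* if $\pi(x\mid\mathbf c)=\mathbb E_{S\sim q}\,\tilde\pi(x\mid S,\mathbf c_S)$ for some randomized rule $\tilde\pi$. The best value of such a policy in the true SCM is
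$$V_q=\mathbb E_{S\sim q}\,\mathbb E\max_x\mathbb E[Y_x\mid\mathbf C_S].$$

Thus $V_{0.99}$ is achieved by an agent who knows the true SCM and sees a random 99% of each patient's covariates. The unrestricted optimum is $V_1$.

### 3.1 The Confounding Dimension

Our only structural condition concerns the observable law $\mu$. Write it as a mixture of product laws,
$$\mu=\mathbb E[\mu_U],\qquad \mu_u=\otimes_i\,\mu_{u,i},$$
where $U$ is a hidden factor with an arbitrary distribution. Put $D(u,v)=D(\mu_u,\mu_v)$. A set $\mathcal U$ of states of $U$ has a diameter with respect to $D$. It also has a *width*, which is at least the diameter and is defined by
$$\operatorname{width}(\mathcal U)^2=\sum_i h\Big(\sup_{u\in\mathcal U}\mu_{u,i},\ \inf_{u\in\mathcal U}\mu_{u,i}\Big)^2 .$$
The supremum and infimum are taken entrywise.

**Definition 2 (Confounding Dimension).** The law $\mu$ has *dimension at most $d$* if it has a representation in which every set of states of diameter $r$ can be partitioned into at most $2^d$ sets of width at most $r/2$.

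**Proposition 1.** *The following bounds hold for every $k$ and every distribution of $U$.*

*(i) If $U$ has $m$ states, then $d\le\log_2m$.*

*(ii) If $U$ is real, the $C_i$ are binary, and each $P(C_i=1\mid U=u)$ is monotone in $u$, then $d\le2$.*

*(iii) Let $U\in\mathbb R^n$ be bounded and $\sqrt{\mu_{u,i}(c)}=g_{i,c}(\langle a_i,u\rangle)$. If the absolute difference quotients of each $g_{i,c}$ are within a factor $\Lambda$ of one another, then $d\le n\log_2\lceil8\Lambda n\rceil$.*

Part (iii) covers logistic and probit factor models with bounded linear predictors. The factor need not be identifiable. It also need not account for the confounding of $X$ and $Y$, and $Y$ may depend directly on every covariate.

For common decision rules, the stable benchmark is close to the full optimum.

**Proposition 2.** *Let $X$ be binary.*

*(i) Suppose an optimal policy treats exactly when at least one of a list of conditions holds, each involving at most $w$ covariates. Then $V_1-V_q\le w(1-q)$.*

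*(ii) Suppose an optimal policy thresholds a score $\sum_ia_i(c_i)$, and $\mu$ has dimension at most $d$. Then $V_1-V_q\le A_d\sqrt{1-q}$ for $q\ge1/2$.*

Part (ii) applies, for example, when both arms follow logistic regressions with arbitrary coefficients.

## 4 Partial Identification from Many Experiments

Two SCMs with the same covariate law differ, in each arm, by a function $f(\mathbf c)\in[-1,1]$, the difference of their conditional mean rewards. A trial that records $S$ sees this difference only through $F_S=\mathbb E[f(\mathbf C)\mid\mathbf C_S]$. Our main result says that a difference that is well hidden at rate $p$ is also hidden at rate $q$.

**Theorem 1 (Odds-Ratio Inequality).** *If $\mu$ has dimension at most $d$, then every $f:\Omega_{\mathbf C}\to[-1,1]$ satisfies*
$$\mathbb E_{S\sim q}\,\mathbb E|F_S|\ \le\ A\,\Big(\mathbb E_{S\sim p}\,\mathbb E F_S^2\Big)^{1/(2R+\gamma)}.\tag{2}$$

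The proof has three steps. A small share of the recorded covariates locates $U$ within a ball. On that ball, we dominate the given mixture by an exponential-family mixture with a log-concave prior. For such a mixture, we show that $\log\mathbb E_{S\sim\rho}\mathbb EF_S^2$ is almost convex in $z(\rho)$. Interpolating between $z(p)$ and $z(1)=0$ produces the odds ratio.

By duality, Eq. (2) expresses every stable policy through signed weights on sparse records. For a function $\psi(S,\mathbf c_S)$, write
$$\bar\psi(\mathbf c)=\mathbb E_{S\sim p}\,\psi(S,\mathbf c_S),\qquad \|\psi\|^2=\mathbb E_{S\sim p}\,\mathbb E\,\psi(S,\mathbf C_S)^2 .$$

**Lemma 1.** *Let $\mu$ have dimension at most $d$, let $\pi$ be $q$-stable, and let $\varepsilon>0$. For each $x$ there is a $\psi_x$ with*
$$\mathbb E\,|\pi(x\mid\mathbf C)-\bar\psi_x(\mathbf C)|\le\varepsilon,\qquad\|\psi_x\|\le A\,\varepsilon^{1-R-\gamma/2}.$$

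The weights do not depend on the outcome mechanism, so they work in all compatible SCMs at once.

**Theorem 2 (Near-Optimality of the Safe Policy).** *Let $\mu$ have dimension at most $d$. For every $q$-stable $\pi$, the sharp bounds on $V(\pi)$ over $\mathbb M$ have expected length at most $KA\,M^{-1/(2R+\gamma)}$. Consequently,*
$$\mathbb E\,V_{\rm safe}\ \ge\ V_q-KA\,M^{-1/(2R+\gamma)}.$$
*The expectations are over $S_1,\dots,S_M$.*

For example, a number of trials that is independent of $k$, each recording 1% of the covariates, certifies almost all of $V_{0.99}$. Taking $q$ close to 1 in Prop. 2 gives more.

**Corollary 1.** *Let $\mu$ have dimension at most $d$, and assume either case of Prop. 2. For every $p$ and $\varepsilon>0$, a number of trials depending only on $d,p,\varepsilon$ (and on $w$ in case (i)) gives $\mathbb E\,V_{\rm safe}\ge V_1-\varepsilon$.*

The form of the optimal rule is used here only to show that the certificate is good. The certificate itself holds over all of $\mathbb M$.

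### 4.1 Sharpness of the Exponent

We now count patients instead of treating the trial distributions as known.

**Theorem 3.** *For every sufficiently small $\varepsilon$ there are two SCMs with binary observed variables and the following properties.*

*(i) They have the same observational distribution, and $\mu$ has dimension at most 2.*

*(ii) In both, $V_q\ge\mathbb E[Y]+\varepsilon$.*

*(iii) Consider any learner that knows the observational distribution and enrolls at most $\varepsilon^{-(2R-\gamma)}$ trial patients. In one of the two SCMs, with probability at least $1/3$, its policy has value at most $\mathbb E[Y]$.*

*Part (iii) holds if each patient has a recorded set $S\sim p$. It also holds if the learner chooses sets of size at most $pk$ from earlier data. Treatment may depend on earlier data and on the patient's recorded covariates.*

The same construction shows that $2R$ cannot be lowered in Eq. (2). Moreover, some condition on $\mu$ is necessary.

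**Proposition 3.** *There is a $c=c(p,q)>0$ and, for all large $k$, a law $\mu$ on $\{0,1\}^k$ with the following property. For any $2^{ck}$ or fewer trials, each recording at most $pk$ covariates, some SCM with covariate law $\mu$ has $V_q=3/4-o(1)$ but $V_{\rm safe}\le\mathbb E[Y]=1/2$.*

## 5 Safe Policy Learning with Finite Samples

Suppose we have $N$ independent trial records $(S_j,X_j,Y_j,\mathbf C_{j,S_j})$, with $S_j\sim p$ and $X_j$ uniformly randomized. Alg. 1 fits the weights of Lem. 1 and subtracts their approximation error, which it computes from the observational distribution. It needs neither $d$ nor a model of $U$.

> **Algorithm 1** Safe Policy Learning with Signed Weights
>
> **Input:** $P(X,Y,\mathbf C)$, the trial records, a finite policy class $\Pi$, and $\varepsilon,\alpha\in(0,1)$.
>
> 1. Set $B^2=N\varepsilon^2/\big(4K^2\log(2|\Pi|/\alpha)\big)$.
> 2. For each $\pi\in\Pi$ and each $x$, minimize $\mathbb E|\pi(x\mid\mathbf C)-\bar\psi(\mathbf C)|$ subject to $\|\psi\|\le B$ and $|\psi|\le B^2/\varepsilon$. Call the minimizer $\psi_{\pi,x}$ and the minimum $e_{\pi,x}$.
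> 3. Compute $\ \underline V(\pi)=\frac KN\sum_jY_j\,\psi_{\pi,X_j}(S_j,\mathbf C_{j,S_j})-\sum_xe_{\pi,x}-\varepsilon$.
> 4. Return a maximizer of $\underline V$ if the maximum exceeds $\mathbb E[Y]$. Otherwise keep the baseline.

**Theorem 4.** *With probability at least $1-\alpha$, both of the following hold.*

*(i) **Safety.** Whatever the SCM and the sample size, the output has value at least $\mathbb E[Y]$.*

*(ii) **Optimality.** If $\mu$ has dimension at most $d$ and*
$$N\ge AK^2\,\varepsilon^{-(2R+\gamma)}\log(2|\Pi|/\alpha),$$
*then the output has value at least $V(\pi)-(4K+2)\varepsilon$ for every $q$-stable $\pi\in\Pi$.*

Thm. 3 already applies to a class of two stable policies. So for every $d\ge2$, the worst-case number of patients is $\varepsilon^{-2R+o(1)}$. For instance, competing with $q=2/3$ from half-recorded trials takes $\varepsilon^{-4+o(1)}$ patients.

## 6 Conclusions

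Trials that each record a small share of the covariates can certify policies that use all of them, without any model for the outcome or for the confounded baseline. When the covariates have bounded confounding dimension, the cost does not grow with their number. Partial observability multiplies the usual exponent 2 of the sample size by the odds ratio of the two recording rates. Appendix C lists the limitations.

# Appendix

## A Related Work

**Partial Identification and Safe Policy Learning.** The model and the program (1) are from [13], which builds on [14, 19]. Bounds on a long regression from short ones are studied in [8, 18]. The bounds of [13, 18] are computed for one covariate cell at a time. We bound the value of a whole policy, which can be nearly identified even when individual cells are not.

**Missing Covariates.** Berrett [3] characterizes efficient estimation when a complete sample is available alongside the incomplete ones. Recent work treats linear [24] and logistic [23] regression. We need neither complete experimental records nor an outcome model.

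The closest result in form is lossy population recovery [9, 20, 21]. For $p<1/2$, estimating the probability of one binary string takes $\varepsilon^{-2(1-p)/p+o(1)}$ samples, and the upper bound follows from Hadamard's three-lines theorem. This exponent is $2R$ at $q=1/2$, in agreement with the identity $\mathbf 1_{\mathbf c=0}=\mathbb E_{S\sim1/2}(-1)^{\sum_{i\in S}c_i}$. That result allows any law but concerns one functional of product form. Thm. 1 covers all stable policies, which by Prop. 3 is impossible for arbitrary laws. The duality in Lem. 1 is the one used in [21, 22].

**Sources of the Method.** For independent covariates, Eq. (2) follows from the Efron–Stein decomposition, with $\log p/\log q$ in place of $R$. Low-degree approximation under dependent laws is developed in [7]. Our Eq. (4) is a version of the local-to-global identities in [1, 15]. Lem. 3 is an analogue, for erasures, of the log-convexity that Klartag and Putterman [16] proved for Gaussian convolution of log-concave measures. Lem. 2 is the Le Cam–Birgé construction [4], with a bounded test in the style of [2]. The eigenvalues in Eq. (9) are classical [10]. To our knowledge, Lems. 3 and 4 and Thms. 1–4 are new.

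## B Proofs

We use two published inequalities in the proof of Thm. 1.

- **Brascamp–Lieb [6].** If $\theta$ has density proportional to $e^{-W}$ on a ball, with $W$ smooth and $\nabla^2W\succ0$, then every smooth $g$ satisfies $\operatorname{Var}g(\theta)\le\mathbb E\langle(\nabla^2W)^{-1}\nabla g,\nabla g\rangle$. The case of a ball follows from that of $\mathbb R^m$ by adding a growing convex penalty outside the ball.
- **Harris [12].** An increasing function and a decreasing function of independent real variables have nonpositive covariance.

### B.1 Proof of the Odds-Ratio Inequality

**Lemma 2 (Locating the Factor).** *Let $\mu$ have dimension at most $d$, and let $T\sim t$. There is a state-valued estimator $\hat u(T,\mathbf C_T)$ such that, for all $u$ and $y\ge0$,*
$$P\big(tD(u,\hat u)^2>y\mid U=u\big)\le A_d\,e^{-y/48}.$$

*Proof.* Take a maximal set of states at pairwise distances greater than $t^{-1/2}$, and call it the net. By Def. 2, a ball of radius $2^jt^{-1/2}$ contains at most $2^{d(j+1)}$ net points. In particular, the net is finite.

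For net points $v,v'$, say that $v'$ *beats* $v$ if
$$\prod_{i\in T}\frac{\sqrt{\mu_{v,i}}+2\sqrt{\mu_{v',i}}}{2\sqrt{\mu_{v,i}}+\sqrt{\mu_{v',i}}}\,(C_i)\ \ge\ 1,$$
where $0/0=1$. Of any two points, at least one beats the other. Let $r(v)$ be the largest distance from $v$ to a point that beats it, and let $\hat u$ minimize $r$. Then $D(\hat u,v)\le\max\{r(\hat u),r(v)\}=r(v)$ for every net point $v$.

Fix $i$, and put $a=\sqrt{\mu_{v,i}}$, $a+\Delta=\sqrt{\mu_{v',i}}$ and $a+e=\sqrt{\mu_{u,i}}$. Under $\mu_{u,i}$, the mean of the $i$th factor, minus one, is
$$\sum_c\frac{(a+e)^2\Delta}{3a+\Delta}\le\sum_c\Big(\frac{a\Delta}3+|e\Delta|+e^2\Big)\le-\frac{\|\Delta\|^2}{12}+4\|e\|^2 .$$
Here we used $\sum_ca\Delta=-\|\Delta\|^2/2$.

Choose a net point $v$ with $tD(u,v)^2\le1$. Independence and Markov's inequality give
$$P(v'\text{ beats }v\mid U=u)\le\exp\big(4-tD(v,v')^2/12\big).$$
Summing over the net, using the count above, gives $P(t\,r(v)^2>y\mid U=u)\le A_de^{-y/24}$. Finally, $tD(u,\hat u)^2\le2+2t\,r(v)^2$. ∎

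We next define the reference laws. Take probability vectors $\beta_{0,i}$, maps $\ell_i:\Omega_{C_i}\to\mathbb R^m$, and a number $b>0$. For $|\theta|\le2$, let
$$\nu_{\theta,i}\propto\beta_{0,i}\,e^{\langle\theta,\ell_i\rangle},\qquad I_i(\theta)=\operatorname{Cov}_{\nu_{\theta,i}}(\ell_i),\qquad I_T=\sum_{i\in T}I_i .$$
A *smooth mixture* $\nu$ is the mixture of the laws $\nu_\theta=\otimes_i\nu_{\theta,i}$ under the prior with density proportional to $e^{-b|\theta|^2/2}$ on this ball.

Let $\tau_i$ be independent and uniform on $[0,1]$, so that $T_\rho=\{i:\tau_i\le\rho\}\sim\rho$. Define
$$\mathcal E_\rho(T)=\sup_\theta\lambda_{\max}\big(\rho I_{[k]}(\theta)-I_T(\theta)\big)_+,\qquad\mathcal E^*=\sup_{\rho\in[0,1]}\mathcal E_\rho(T_\rho).$$
The *defect* of $\nu$ is $\vartheta=\mathbb E\,\mathcal E^*/b$. It measures how far the recorded information can fall below its mean.

**Lemma 3 (Almost Log-Convexity).** *Let $\nu$ be a smooth mixture with defect at most $\vartheta$, and let $g\ne0$ in $L^2(\nu)$. Put $G_S=\mathbb E_\nu[g\mid\mathbf C_S]$, $\Phi(S)=\mathbb E_\nu G_S^2$ and $\varphi(\rho)=\mathbb E_{S\sim\rho}\Phi(S)$. For any $0<p<q<1$ with odds ratio $R$,*
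$$\varphi(q)\le e^{\vartheta}\,\varphi(p)^{1/R-\vartheta}\,\varphi(1)^{1-1/R+\vartheta}.$$

*Proof.* The function $\Phi$ is increasing in $S$, and $\varphi$ is a polynomial that is positive and nondecreasing on $(0,1]$. Inner products are in $L^2(\nu)$. Write $z=z(\rho)$.

**Step 1: a differential inequality.** For $S\sim\rho$, differentiation gives
$$\rho\varphi'=\mathbb E\sum_{i\in S}[\Phi(S)-\Phi(S-i)],$$
$$\rho^2\varphi''=\mathbb E\sum_{i\ne j\in S}[\Phi(S)-\Phi(S-i)-\Phi(S-j)+\Phi(S-i-j)].$$
Let $H_S=\sum_{i\in S}(G_S-G_{S-i})$. Then $\mathbb E\langle G_S,H_S\rangle=\rho\varphi'$, so
$$(\rho\varphi')^2\le\varphi\cdot\mathbb E\|H_S\|^2.\tag3$$

For a set $T$ and $i\notin T$, put $g_i=G_{T+i}-G_T$, and define
$$\Delta(T)=\sum_{i\notin T}\|g_i\|^2,\qquad\Gamma(T)=\sum_{i\ne j\notin T}\langle g_i,g_j\rangle .$$
Since $\|g_i\|^2=\Phi(T+i)-\Phi(T)$, we have $\mathbb E_{T\sim\rho}\Delta(T)=(1-\rho)\varphi'$. For $S=T+i+j$,
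$$\langle G_S-G_{S-i},G_S-G_{S-j}\rangle=\Phi(S)-\Phi(S-i)-\Phi(S-j)+\Phi(T)+\langle g_i,g_j\rangle .$$
The probability of $S$ is $z^{-2}$ times that of $T$. Hence
$$\mathbb E\|H_S\|^2=\rho\varphi'+\rho^2\varphi''+z^{-2}\,\mathbb E_{T\sim\rho}\Gamma(T).\tag4$$

**Step 2: bounding the cross terms.** Fix $T$ and condition on $\mathbf C_T$. The posterior of $\theta$ has a potential with Hessian $J=b\,\mathrm{Id}+I_T(\theta)$. Each $g_i$ is now a function of $C_i$ with conditional mean zero, and these functions are independent given $\theta$. Let $m_i(\theta)=\mathbb E_\theta g_i$. Then
$$\sum_{i\ne j}\mathbb E[g_ig_j\mid\mathbf C_T]=\sum_{i\ne j}\mathbb E[m_im_j\mid\mathbf C_T]\le\operatorname{Var}\Big(\sum_im_i\ \Big|\ \mathbf C_T\Big).$$
Next,
$$I_{T^c}=zI_T+\frac{\rho I_{[k]}-I_T}{\rho}\preceq\eta J,\qquad\text{where }\ \eta=z+\frac{\mathcal E_\rho(T)}{\rho b}.$$
Since $\nabla m_i=\operatorname{Cov}_\theta(g_i,\ell_i)$, Cauchy–Schwarz gives, for every vector $v$,
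$$\Big\langle v,\sum_i\nabla m_i\Big\rangle^2\le\langle v,I_{T^c}v\rangle\sum_i\mathbb E_\theta g_i^2\le\eta\,\langle v,Jv\rangle\sum_i\mathbb E_\theta g_i^2 .$$
Take $v=J^{-1}\sum_i\nabla m_i$, apply Brascamp–Lieb, and average over $\mathbf C_T$. This yields $\Gamma(T)\le\eta\,\Delta(T)$.

Substitute this into Eqs. (3) and (4), and use $(1-\rho)/z=\rho$. After dividing by $\varphi^2$, we obtain
$$\Big(\frac{\rho^2\varphi'}{\varphi}\Big)'\ \ge\ -\frac{\mathbb E_{T\sim\rho}[\mathcal E_\rho(T)\Delta(T)]}{b\,z^2\rho\,\varphi}.\tag5$$

**Step 3: integration.** Let $\Psi(z)=\log\varphi(1/(1+z))$, so that $\Psi'(z)=-\rho^2\varphi'/\varphi$. Linear interpolation on $[0,z(p)]$ gives
$$\Psi(z(q))=\tfrac1R\Psi(z(p))+\big(1-\tfrac1R\big)\Psi(0)-\int_0^{z(p)}\mathcal G(z)\Psi''(z)\,dz,$$
where the Green's function satisfies $0\le\mathcal G(z)\le z$. By Eq. (5), the last term, with its sign, is at most $\mathcal I/b$, where
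$$\mathcal I=\int_p^1\frac{\mathbb E[\mathcal E_\rho(T_\rho)\Delta(T_\rho)]}{(1-\rho)\,\varphi(\rho)}\,d\rho
=\mathbb E\sum_{i:\tau_i>p}\mathcal E_{\tau_i}(T_{\tau_i}-i)\,\frac{\Phi(T_{\tau_i})-\Phi(T_{\tau_i}-i)}{\varphi(\tau_i)} .$$
The second equality follows by conditioning the $i$th term on $\tau_i$.

Each $\mathcal E_{\tau_i}(T_{\tau_i}-i)$ is a left limit of $\mathcal E_\rho(T_\rho)$, and so is at most $\mathcal E^*$. Integration by parts then gives
$$\mathcal I\le\mathbb E\Big[\mathcal E^*\int_{(p,1]}\frac{d\Phi(T_\rho)}{\varphi(\rho)}\Big]\le\mathbb E\Big[\mathcal E^*\Big(1+\int_p^1\Phi(T_\rho)\frac{\varphi'}{\varphi^2}\,d\rho\Big)\Big].$$
Now $\mathcal E^*$ is increasing in each $\tau_i$, while $\Phi(T_\rho)$ is decreasing. By Harris, $\mathbb E[\mathcal E^*\Phi(T_\rho)]\le\varphi(\rho)\,\mathbb E\mathcal E^*$. Therefore
$$\mathcal I/b\le\vartheta\big(1+\log\varphi(1)-\log\varphi(p)\big),$$
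which proves the lemma. ∎

**Lemma 4 (Domination).** *Fix $d$, $s\ge2$ and $\kappa\in(0,1)$. There is an $r_0=r_0(d,s,\kappa)$ with the following property. Let $\mathcal U$ be a set of states in a representation of dimension at most $d$, with diameter at most $r$, where $r\ge r_0$. On any subset of the coordinates there is a smooth mixture $\nu$, with defect at most $\kappa$, such that the restrictions of the $\mu_u$ to these coordinates satisfy*
$$\sum_{\mathbf c}\mu_u\,(\mu_u/\nu)^s\le e^{\kappa r^2}\qquad\text{for all }u\in\mathcal U.\tag6$$

*Proof.* Let $\delta\le1/2$ be a small constant, to be chosen from $s$ and $\kappa$. By iterating Def. 2, partition $\mathcal U$ into $m\le2^{d\lceil\log_2(1/\delta)\rceil}$ nonempty cells of width at most $\delta r$. Now restrict to the given coordinates, which increases no width or distance. Below, $C$ denotes constants that depend only on $d$ and $\delta$.

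**Construction.** Let $w_{a,i}^2$ be the $i$th term of the squared width of cell $a\in[m]$, so that $\sum_iw_{a,i}^2\le\delta^2r^2$. Let $\beta_{a,i}$ be the upper envelope of the $\mu_{u,i}$ over the cell, normalized to mass one. For $u$ in the cell, the square root of the envelope is within $w_{a,i}$ of the unit vector $\sqrt{\mu_{u,i}}$. Hence
$$h(\mu_{u,i},\beta_{a,i})\le2w_{a,i},\qquad\mu_{u,i}\le(1+w_{a,i})^2\beta_{a,i}.$$
It follows that $D(\mu_u,\beta_a)\le2\delta r$ and $D(\beta_a,\beta_{a'})\le3r$. Put
$$\beta_{0,i}=\frac1m\sum_{a=1}^m\beta_{a,i},\qquad\lambda_{a,i}=(1-\delta^2)\beta_{a,i}+\delta^2\beta_{0,i},\qquad\ell_i=\Big(\log\frac{\lambda_{a,i}}{\beta_{0,i}}\Big)_{a\in[m]},$$
discarding symbols outside the support of $\beta_{0,i}$. Let $\nu$ be the resulting smooth mixture with $b=\delta^2r^2$. At the $a$th basis vector $\mathbf e_a$ we have $\nu_{\mathbf e_a}=\lambda_a$.

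Joint convexity of $h^2$ gives $D(\beta_a,\lambda_a)\le3\delta r$ and $D(\lambda_a,\beta_0)\le3r$. The ratios $\lambda_{a,i}/\beta_{0,i}$ lie in $[\delta^2,m]$, and on this interval $|\log y|\le C|\sqrt y-1|$. So, with $v_i=\mathbb E_{\beta_{0,i}}|\ell_i|^2$,
$$|\ell_i|\le C,\qquad\sum_iv_i\le Cr^2 .$$
Also $\nu_{\theta,i}\le C\beta_{0,i}$, and the derivative of $I_i$ is a third central moment of $\ell_i$. Therefore
$$\|I_i(\theta)\|\le Cv_i,\qquad\|I_i(\theta)-I_i(\theta')\|\le Cv_i|\theta-\theta'|.\tag7$$

**Domination.** The derivative of $\theta\mapsto\sqrt{\nu_{\theta,i}}$ has Gram matrix $I_i/4$. Thus $D(\nu_\theta,\nu_{\theta'})\le Cr|\theta-\theta'|$. Moreover, $|\log(\nu_{\theta,i}/\nu_{\theta',i})|\le C|\theta-\theta'|$. So there is a $\xi=\xi(d,\delta)\in(0,1]$ such that $|\theta-\mathbf e_a|\le\xi$ implies $D(\nu_\theta,\lambda_a)\le\delta r$ and $\nu_{\theta,i}\ge\beta_{a,i}/2$. For such $\theta$, and $u$ in cell $a$,
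$$D(\mu_u,\nu_\theta)\le6\delta r,\qquad y_i:=\mu_{u,i}/\nu_{\theta,i}\le2(1+w_{a,i})^2 .$$

There is a constant $c_s$, depending only on $s$, for which the following two bounds hold.

- If $w_{a,i}\le1$, then $y_i\le8$. On $[0,8]$ we have $y^{s+1}\le1+(s+1)(y-1)+c_s(\sqrt y-1)^2$. Hence $\mathbb E_{\nu_{\theta,i}}y_i^{s+1}\le\exp\big(c_sh(\mu_{u,i},\nu_{\theta,i})^2\big)$.
- If $w_{a,i}>1$, then $\mathbb E_{\nu_{\theta,i}}y_i^{s+1}\le(8w_{a,i}^2)^s\le\exp(c_sw_{a,i}^2)$.

Multiplying over $i$ gives $\sum\mu_u(\mu_u/\nu_\theta)^s\le e^{37c_s\delta^2r^2}$.

The ball $|\theta-\mathbf e_a|\le\xi$ has prior mass at least $(\xi/2)^me^{-2b}$. By convexity of $y\mapsto y^{-s}$,
$$\sum\mu_u(\mu_u/\nu)^s\le(2/\xi)^{ms}\exp\big((2s+37c_s)\delta^2r^2\big).$$
Choose $\delta$ with $(2s+37c_s)\delta^2\le\kappa/2$. Then Eq. (6) holds once $r$ is large.

**Defect.** Take finite grids of mesh $\zeta$ for $\rho$ and for $\theta$. Round $\rho$ down, which can only shrink $T_\rho$, and round $\theta$ to the nearest grid point. By Eq. (7),
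$$\mathcal E^*\le C\zeta r^2+\sum_{(\rho,\theta)\text{ in the grid}}\Big\|\sum_i(\rho-\mathbf 1_{\tau_i\le\rho})I_i(\theta)\Big\|_F .$$
The inner summands are independent and centered. So each Frobenius norm has mean at most $(C\sum_iv_i^2)^{1/2}\le Cr$. The defect is therefore at most $C\zeta+C'/r$, where $C'$ depends only on $d,\delta,\zeta$. Choose $\zeta$ small and then $r_0$ large. ∎

**Proof of Theorem 1.** Write $\mathbb E_{S\sim p}\mathbb EF_S^2=e^{-L}$. If this quantity is zero, then $f=0$ almost surely, because $S=[k]$ has positive probability. Bounded values of $L$ are absorbed into $A$, so assume that $L$ is large.

For $t<p\le\rho$, a set $S\sim\rho$ is the union of $T\sim t$ and a subset $S'\subseteq T^c$ drawn at rate $\rho'=(\rho-t)/(1-t)$. The odds ratio $R'$ of $p'$ and $q'$ tends to $R$ as $t\to0$. Choose $t$ small and $s$ large, and then $\kappa$ small, so that
$$c:=\Big(1-\frac1s\Big)\Big(\frac1{R'}-\kappa\Big)\in(0,1),\qquad\frac c2-\frac{96\kappa}t\ge\frac1{2R+\gamma}.\tag8$$
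Put $r^2=192L/t$. By Lem. 2, $P(D(U,\hat u)>r/2)\le A_de^{-L}$.

Condition on $Z=(T,\mathbf C_T)$. The conditional law of $\mathbf C_{T^c}$ is a mixture of the restricted laws $\mu_u$. Split it as $\mu'+\mu''$, where $\mu'$ comes from the states within $r/2$ of $\hat u$. The mass $\omega$ of $\mu''$ satisfies $\mathbb E\omega\le A_de^{-L}$.

Let $\sigma=f\mu'$. Using subscripts for marginals, put $F'=\sigma_{S'}/\mu'_{S'}\in[-1,1]$, with $0/0=0$. If $y=\mu''_{S'}/(\mu'_{S'}+\mu''_{S'})$, then $|F'-F_{T\cup S'}|\le2y$. Hence $F'^2\le2F_{T\cup S'}^2+8y$, and
$$\chi:=\mathbb E_{S'\sim p'}\sum\mu'_{S'}F'^2\qquad\text{satisfies}\qquad\mathbb E_Z\chi\le(2+8A_d)e^{-L}.$$

Apply Lem. 4 to the ball of radius $r/2$ around $\hat u$, on the coordinates $T^c$. By Jensen's inequality, Eq. (6) also holds for $\mu'$, and for each pair of marginals $\mu'_{S'},\nu_{S'}$. Let $\varphi$ be as in Lem. 3 for $g=\sigma/\nu$. Hölder's inequality and $|F'|\le1$ give
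$$\varphi(1)\le\sum\mu'\,\frac{\mu'}{\nu}\le e^{\kappa r^2},\qquad\varphi(p')=\mathbb E_{S'\sim p'}\sum\mu'_{S'}F'^2\,\frac{\mu'_{S'}}{\nu_{S'}}\le e^{\kappa r^2}\chi^{1-1/s}.$$
Lem. 3, at rates $p'$ and $q'$, yields $\varphi(q')\le e^{\kappa+\kappa r^2}\chi^{c}$. This is trivially true if $g=0$.

Finally, $\mathbb E_{S'\sim q'}\|\sigma_{S'}\|_1\le\varphi(q')^{1/2}$. Averaging over $Z$ and using concavity,
$$\mathbb E_{S\sim q}\mathbb E|F_S|\le\mathbb E_Z\big[\varphi(q')^{1/2}+\omega\big]\le A\,e^{96\kappa L/t-cL/2}+A_de^{-L}.$$
Eq. (8) completes the proof. ∎

### B.2 Proofs of the Policy Guarantees

**Proof of Lemma 1.** Put $r=R+\gamma/2>1$ and $B_\varepsilon=A^r\varepsilon^{1-r}$, with $A$ from Thm. 1. For $|f|\le1$, let $\|F\|^2=\mathbb E_{S\sim p}\mathbb EF_S^2$. Stability and Thm. 1 give
$$\mathbb E[f(\mathbf C)\pi(x\mid\mathbf C)]\le\mathbb E_{S\sim q}\mathbb E|F_S|\le A\|F\|^{1/r}\le\varepsilon+B_\varepsilon\|F\|.$$
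The last step is the inequality $y\le\varepsilon+y^r\varepsilon^{1-r}$ for $y\ge0$. Also $\max_{\|\psi\|\le B_\varepsilon}\mathbb E[f\bar\psi]=B_\varepsilon\|F\|$. By the minimax theorem,
$$\min_{\|\psi\|\le B_\varepsilon}\mathbb E|\pi(x\mid\mathbf C)-\bar\psi|=\max_{|f|\le1}\ \min_{\|\psi\|\le B_\varepsilon}\mathbb E\big[f\,(\pi(x\mid\mathbf C)-\bar\psi)\big]\le\varepsilon.\qquad∎$$

**Proof of Theorem 2.** Take $\psi_x$ from Lem. 1, and let $\psi_x^M(\mathbf c)=\frac1M\sum_j\psi_x(S_j,\mathbf c_{S_j})$. Consider two SCMs in $\mathbb M$, and let $f_x\in[-1,1]$ be the difference of their functions $\mathbb E[Y_x\mid\mathbf C]$. They agree on every trial, so $\mathbb E[f_x\psi_x^M]=0$. Their values of $\pi$ therefore differ by at most
$$\sum_x\mathbb E\,|\pi(x\mid\mathbf C)-\psi_x^M(\mathbf C)|.$$
This bound does not depend on the two SCMs. Since $\psi_x^M$ is an average of $M$ independent terms with mean $\bar\psi_x$, the bound has expectation at most $K(\varepsilon+B_\varepsilon/\sqrt M)$. Take $\varepsilon=M^{-1/(2R+\gamma)}$. The second claim follows by applying the first to a policy that attains $V_q$. ∎

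**Proof of Theorem 4.** Fix $\pi$. The weights do not depend on the trial data. The summands $KY_j\psi_{\pi,X_j}$ are independent, are bounded by $KB^2/\varepsilon$, and have second moment at most $K^2B^2$. Their mean is $\sum_x\mathbb E[Y_x\bar\psi_{\pi,x}(\mathbf C)]$, which is within $\sum_xe_{\pi,x}$ of $V(\pi)$.

By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon$ with probability at most
$$2\exp\big(-N\varepsilon^2/(4K^2B^2)\big)=\alpha/|\Pi|.$$
So with probability at least $1-\alpha$, every $\pi\in\Pi$ satisfies
$$V(\pi)-2\sum_xe_{\pi,x}-2\varepsilon\ \le\ \underline V(\pi)\ \le\ V(\pi).$$
The right inequality proves (i).

Under the hypothesis of (ii), $B\ge B_\varepsilon$. Clipping the function from Lem. 1 at $\pm B^2/\varepsilon$ changes it by at most $\varepsilon\|\psi_x\|^2/B^2\le\varepsilon$ in $L^1$. Hence $e_{\pi,x}\le2\varepsilon$ for every $q$-stable $\pi$. The output has value at least $\max_\pi\underline V(\pi)$, which proves (ii). ∎

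### B.3 Proofs of Sharpness

Both proofs use one pair of SCMs $\mathcal M_\pm$, built from a covariate law and a function $f$ with $|f|\le1$. Let $X\leftarrow X_0$, where $X_0$ is an exogenous fair coin. If the action $x$ equals $X_0$, the reward is a fair coin. Otherwise it is Bernoulli with mean $\big(1\pm(2x-1)f(\mathbf C)\big)/2$.

The two SCMs have the same observational distribution, with $\mathbb E[Y]=1/2$. In $\mathcal M_\pm$ we have $\mathbb E[Y_x\mid\mathbf C]=1/2\pm(2x-1)f/4$. Therefore, for every $\pi$,
$$V(\pi;\mathcal M_+)+V(\pi;\mathcal M_-)=1,\qquad V_q=\tfrac12+\tfrac14\,\mathbb E_{S\sim q}\mathbb E|F_S| .$$

**Proof of Theorem 3.** Let $U$ be uniform on $[0,1]$, and let the $C_i$ be independent Bernoulli$(U)$ given $U$. The dimension is at most 2 by Prop. 1(ii). The count $W_j=C_1+\dots+C_j$ is uniform on $\{0,\dots,j\}$. Let $n=\lceil k^{3/4}\rceil$. For $j\ge n$, let $Q_j$ be the orthonormal polynomial of degree $n$ for $W_j$, and note that $|Q_j|\le\sqrt{j+1}$. Take $f=Q_k(W_k)/\sqrt{k+1}$.

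Given $C_1,\dots,C_{j-1}$, the bit $C_j$ equals 1 with probability $(W_{j-1}+1)/(j+1)$. Given $W_j$, it equals 1 with probability $W_j/j$. For $j>n$, the two conditional expectation operators between $W_j$ and $W_{j-1}$ therefore do not raise the degree of a polynomial. They multiply a leading coefficient of degree $n$ by $1+n/(j+1)$ and by $1-n/j$, respectively.

The operators are adjoint, so they map $Q_j$ and $Q_{j-1}$ to multiples of each other, with a common multiplier. Its square is the product of the two factors above. By iteration and exchangeability, for $|S|=j\ge n$,
$$F_S=\pm\sqrt{\frac{a_j}{k+1}}\;Q_j\Big(\sum_{i\in S}C_i\Big),\qquad a_j=\prod_{i=j+1}^k\Big(1-\frac{n(n+1)}{i(i+1)}\Big).\tag9$$
If $j=(\rho+o(1))k$, then $-\log a_j=(z(\rho)+o(1))\sqrt k$.

We have $\mathbb E|Q_j|\ge1/\sqrt{k+1}$, and a set $S\sim q$ has size at least $\lfloor qk\rfloor$ with probability at least $1/2$. Hence
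$$V_q-\tfrac12\ \ge\ \varepsilon_k:=\frac{\sqrt{a_{\lfloor qk\rfloor}}}{8(k+1)}=\exp\big(-(z(q)/2+o(1))\sqrt k\big).$$
Choose the largest $k$ with $\varepsilon_k\ge\varepsilon$, and put $j=\lceil pk+k^{7/8}\rceil$. Then $a_j=\varepsilon^{2R+o(1)}$.

Consider a patient with $|S|\le j$. Given the earlier data, the recorded covariates and the treatment, the reward has means $1/2\pm F_S/4$ in the two SCMs, in some order. Their Kullback–Leibler divergence is at most $2F_S^2$, and $\mathbb EF_S^2\le a_j$. By the chain rule, $N\le\varepsilon^{-(2R-\gamma)}$ such patients give total divergence at most $2Na_j=o(1)$. When the sets are drawn at rate $p$, all of them have size at most $j$, except with probability $Ne^{-2k^{3/4}}=o(1)$.

The two data distributions are thus within $o(1)$ in total variation. No output has value above $1/2$ in both SCMs. So in one of them the learner fails with probability at least $1/2-o(1)$. ∎

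**Proof of Proposition 3.** Let $n=\lfloor(p+q)k/2\rfloor$. Since $n/k$ stays below $q$, there is a binary linear code of length $k$ and dimension $n$ whose codewords are determined by the coordinates in $S\sim q$ with probability $1-o(1)$ [11]. Let $\mu$ be uniform on this code.

The code has $2^n$ linear forms, and each trial determines at most $2^{pk}$ of them. If $M<2^{n-pk}$, some form $\ell$ is determined by no trial. For $f=(-1)^\ell$, we then have $F_{S_j}=0$ for all $j$. So $\mathcal M_+$ and $\mathcal M_-$ generate the same data, and $V_{\rm safe}\le1/2$. On the other hand, $\mathbb E_{S\sim q}\mathbb E|F_S|=1-o(1)$. Any positive $c<(q-p)/2$ works. ∎

### B.4 Proofs of the Examples

**Proof of Proposition 1.** Let $\mathcal U$ have diameter $r$.

(i) Singletons have width zero.

(ii) Every $\sqrt{\mu_{u,i}(c)}$ is monotone in $u$. So width equals diameter, and $D(u,w)^2\ge D(u,v)^2+D(v,w)^2$ for $u\le v\le w$. For $v\in\mathcal U$, put
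$$G(v)=\sup\{D(u,v)^2:u\in\mathcal U,\ u\le v\}\in[0,r^2].$$
Then $D(v,w)^2\le|G(w)-G(v)|$. Split $\mathcal U$ according to the quarter of $[0,r^2]$ that contains $G$.

(iii) Fix $u_0\in\mathcal U$. Among the bases of $\operatorname{span}(\mathcal U-u_0)$ of the form $u_j-u_0$ with $u_j\in\mathcal U$, choose one whose absolute determinant is at least half the supremum. By Cramer's rule, every $u-u_0$ has coordinates in $[-2,2]$. Cut this cube into at most $\lceil8\Lambda n\rceil^n$ cubes of side at most $1/(2\Lambda n)$. On each piece, $\sqrt{\mu_{u,i}(c)}$ varies by at most
$$\frac1{2n}\sum_j\Big|\sqrt{\mu_{u_j,i}(c)}-\sqrt{\mu_{u_0,i}(c)}\Big|.$$
The width of each piece is therefore at most $\frac1{2n}\sum_jD(u_j,u_0)\le r/2$. ∎

**Proof of Proposition 2.** The loss of a policy is at most the probability that it disagrees with an optimal one. Put $\delta=1-q$.

(i) Treat when some fully recorded condition holds. This errs only if the first satisfied condition has a missing covariate, which has probability at most $w\delta$.

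(ii) Thin $S\sim q$ to $T\sim1/2$, and compute $\hat u$ from Lem. 2. Fill in the coordinates outside $S$ from $\mu_{\hat u}$, and apply the optimal threshold. This policy is $q$-stable.

Given $T$, each remaining index is missing from $S$ with probability $2\delta$. Filling in from $\mu_U$ instead would therefore change the law of the completed record, in expected total variation, by at most
$$\mathbb E\Big(\sum_{i\notin S}h(\mu_{U,i},\mu_{\hat u,i})^2\Big)^{1/2}\le\big(2\delta\,\mathbb ED(U,\hat u)^2\big)^{1/2}\le A_d\sqrt\delta .$$
Given $U$, filling in from $\mu_U$ resamples each coordinate of a product law independently with probability $\delta$. By the extension of Peres's theorem in [5], this changes a threshold of an additive score with probability $O(\sqrt\delta)$, with an absolute constant, for every product law. ∎

## C Additional Discussions

**Limitations.** The constant $A$ is independent of $k$ and of the domain sizes, but our proof makes it very large in $d$ and $1/\gamma$. We treat the observational distribution as known. The convex programs in Alg. 1 have size exponential in $k$, so the results concern information and not computation. The recorded sets are random, and all studies are assumed to sample the same population. Finally, the exponent $2R$ is proved optimal for the number of patients. For the number of distinct trials of unlimited size in Thm. 2, it is only an upper bound.
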